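# Shake before you look: a threshold for removing initialization noise from feature visualizations of wide networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a feature visualization show what a network has learned, or an accident of its initialization? Known impossibility theorems are worst-case. They leave out both training and the random image transformations used in practice, and we include both. We study an output unit of an infinitely wide, fully connected network, trained by gradient descent in the kernel regime on arbitrary data with a smooth convex loss. The activation may be smooth, or ReLU if only the last layer is trained. The unit is averaged over $m$ orthogonal transformations of a $d$-dimensional image, and we ask how much activation an optimizer can gain from the random seed alone.

Suppose that $m$ and the sample size are polynomial in $d$, and that the initialization kernel has even terms of arbitrarily high degree, as it does for ReLU. Then the expected gain is at least of order $\sqrt{d/m}$. If the transformations are not redundant, a condition on a single eigenvalue, this rate is attained up to logarithms for $m\le d$, and the gain is polynomially small for $m\ge d^{1+\varepsilon}$. In the latter regime, visualizing one trained network nearly solves the visualization problem for the average over all seeds. The threshold is thus about one transformation per pixel.

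## 1 Introduction

Feature visualization explains a unit by synthesizing an image that activates it strongly (Erhan et al., 2009). Geirhos et al. (2024) showed that such images can be manipulated, and that in the worst case they do not determine how the unit behaves. They asked when a visualization can be guaranteed to be reliable. They also left open how their counterexamples relate to networks produced by a learning algorithm (their Appendix B.6).

Practice suggests where to look for an answer. Plain activation maximization tends to return noise. Recognizable images appear when the input is randomly shifted, scaled and rotated at each step (Mordvintsev et al., 2015; Olah et al., 2017). This device is called *transformation robustness*. To our knowledge, no theory says when it works.

We give such a theory for one source of error. A trained network is the sum of a part fixed by the data and a part inherited from its random initialization. The second part is of order at most one on any given image, but an optimizer can search through $d$ dimensions for the place where it is largest. We answer three questions about this noise.

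1. **Negative perspective: How many transformations are necessary?** No choice of $m$ transformations brings the noise below order $\sqrt{d/m}$, even after training on polynomially many examples (Section 2).
2. **Quantitative perspective: How much noise does a given pipeline remove?** One eigenvalue $\gamma\ge d/m$ of the list of transformations bounds the noise by $\sqrt{1+\gamma}$, up to logarithms (Section 3).
3. **Positive perspective: When is a visualization guaranteed to reflect training?** The noise vanishes, over all images at once, when $\gamma$ is polynomially small. Shifts combined with wrap-around zooms achieve this (Section 4).

All results concern the kernel model and the orthogonal transformations defined below. The upper bounds require neither independence among the transformations nor a group structure.

## 2 Negative perspective: How many transformations are necessary?

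**Notation and definitions.** Images lie on the unit sphere $\mathbb S\subset\mathbb R^d$, with $d\ge3$. The letters $c,C$ denote positive universal constants unless stated otherwise.

We use the standard infinite-width description of a fully connected network (Daniely et al., 2016; Jacot et al., 2018; Lee et al., 2019). At initialization, the output $f_0$ is a centered Gaussian process with covariance $k(\langle x,y\rangle)$. Training on $x_1,\dots,x_N\in\mathbb S$ performs finitely many steps
$$f_{t+1}=f_t-\eta_t\sum_{n\in B_t}\ell_n'\big(f_t(x_n)\big)\,\kappa(\langle x_n,\cdot\rangle).\tag{1}$$
The batches $B_t$ are arbitrary but fixed. Each loss $\ell_n$ is convex and has a $\beta$-Lipschitz derivative, as the squared and logistic losses do. Step sizes are stable: $\eta_t\beta$ times the top eigenvalue of the kernel matrix of $B_t$ lies in $[0,2]$.

**Assumption.** The kernels $k(t)=\sum_pk_pt^p$ and $\kappa(t)=\sum_p\kappa_pt^p$ satisfy $0\le k_p\le\kappa_p$. For some $s>0$,
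$$\Lambda^2:=\sum_pp^{1+s}\kappa_p<\infty .$$

At any fixed depth, this holds with $s=1$ when all layers are trained and the activation's first three derivatives are bounded (GELU, softplus, tanh). It holds with any $s<1/2$ for a ReLU network whose last layer is trained. There $\kappa=k$, and $k(1-t)=k(1)-k'(1)t+O(t^{3/2})$ (Bietti & Bach, 2021).

Let $f$ be the trained unit and $\bar f=\mathbb Ef$ its average over initializations. A *pipeline* is a list $\mathcal T=(T_1,\dots,T_m)$ of orthogonal matrices, for instance pixel permutations. Drawing a fresh transformation at each visualization step is stochastic gradient ascent on
$$f^{\mathcal T}(x)=\frac1m\sum_{i=1}^mf(T_ix).$$
We measure the **spurious activation**
$$\mathcal E=\mathbb E\max_{x\in\mathbb S}\big(f^{\mathcal T}(x)-\bar f^{\mathcal T}(x)\big).$$

**Proposition 1.** *Let $\hat x\in\mathbb S$ be chosen by any method with access to $f$.*

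*(a) $\mathbb E[f^{\mathcal T}(\hat x)-\bar f^{\mathcal T}(\hat x)]\le\mathcal E$.*

*(b) If $\hat x$ maximizes $f^{\mathcal T}$ up to $\delta$, then $\mathbb E\bar f^{\mathcal T}(\hat x)\ge\max\bar f^{\mathcal T}-\mathcal E-\delta$.*

*(c) If $\hat x$ maximizes $f^{\mathcal T}$, then $\mathbb E[f^{\mathcal T}(\hat x)-\bar f^{\mathcal T}(\hat x)]\ge\mathcal E-(\max\bar f^{\mathcal T}-\min\bar f^{\mathcal T})$.*

Consider a user who retrains the network from a new seed and shows it the old visualization. The expected response is $\bar f^{\mathcal T}(\hat x)$. When $\mathcal E$ is small, the image is nearly the best one can pick for a retrained network. When $\mathcal E$ is much larger than the range of $\bar f^{\mathcal T}$, most of the activation gained by optimizing disappears on retraining. With few transformations, $\mathcal E$ is necessarily large.

**Theorem 1.** *Let $p\ge2$ be even and suppose that $2(N+1)m\le(d/p)^{p/2}$. For every pipeline of length $m$ and every training run (1),*
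$$\mathcal E\ \ge\ \frac1{2p}\sqrt{\frac{k_p(d-1)}{m}} .$$

For ReLU networks $k_p>0$ at every even $p$. Any polynomial amount of data is therefore covered by a suitable fixed $p$. Under the squared loss, $f-\bar f$ does not even depend on the labels. When it dominates, one image is nearly optimal for all labelings whose $\bar f^{\mathcal T}$ has small range. This is the kind of failure targeted by the data randomization test of Adebayo et al. (2018).

## 3 Quantitative perspective: How much noise does a given pipeline remove?

Counting transformations cannot give an upper bound, because a pipeline may repeat itself. We define its **redundancy**
$$\gamma=\max_{\|A\|_F=1}\frac1m\sum_{i=1}^m\langle T_i,A\rangle_F^2 .$$
This is the top eigenvalue of the matrix $\big(\operatorname{tr}(T_i^\top T_j)/m\big)_{ij}$, so it involves neither the network nor the data. Always $\gamma\ge d/m$, and $d/\gamma$ is an effective number of transformations. Write $L=\log(dm)$.

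**Theorem 2.** *For every pipeline and every training run (1),*
$$\mathcal E\le C\sqrt{\kappa'(1)}\;L^2\sqrt{1+\gamma}.$$

If $\gamma$ is of order $d/m$ and $m\le d$, this matches Theorem 1 up to logarithms. One network viewed through $m$ transformations then has about as little noise as an ensemble of $m$ independently trained networks.

For examples, let $q$ be an odd prime and let $\mathbb R^d$ be the space of zero-mean images on the grid $\mathbb Z_q^2$, so that $d=q^2-1$.

**Proposition 2.**

*(a) If the $T_i$ are pixel permutations and any two of them agree on at most $a$ pixels, then $\gamma\le(d+1)/m+a$. Distinct cyclic shifts have $a=0$.*

*(b) For $1\le z<q$, the $m=z(d+1)$ shifted zooms $(Tx)(w)=x(aw+b)$, with $a\in\{1,\dots,z\}$ and $b\in\mathbb Z_q^2$, have $\gamma\le1/z$.*

*(c) For the pipeline of all cyclic shifts, $\mathcal E\ge c\sqrt{k_2\log d}$ whenever $N\le d/16$.*

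Part (c) shows that jitter alone leaves an artifact, and that some logarithm is needed in Theorem 2. The cause is that shifting a sinusoidal grating only changes its phase. Averaging does little to the noise at a grating, and the optimizer has $d/2$ gratings to choose from.

## 4 Positive perspective: When is a visualization guaranteed to reflect training?

Theorem 2 stops at noise of polylogarithmic size, which can still hide a signal of the size of a class label. Our main result removes this floor.

**Theorem 3.** *For every pipeline with $\gamma\le1$ and every training run (1),*
$$\mathcal E\le C\Lambda\,L^2\,\gamma^{\,s/(36+6s)} .$$

Together, the three theorems locate a threshold.

**Corollary 1.** *Fix kernels with $k_p>0$ for infinitely many even $p$, and fix $a\ge 1$ and $\varepsilon>0$. Suppose that $N,m\le d^a$ and $\gamma\le a\,d/m$. For all large $d$, with constants depending on the kernels and on $a$,*
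$$c\sqrt{d/m}\le\mathcal E\le C\sqrt{d/m}\,\log^2d\qquad\text{if }m\le d,$$
$$\mathcal E\le C\,d^{-\varepsilon s/(36+6s)}\log^2d\qquad\text{if }m\ge d^{1+\varepsilon}.$$

**Table 1: Theory overview**, under the hypotheses of Corollary 1. The symbol $\approx$ hides logarithmic factors.

| Pipeline | Length $m$ | Spurious activation $\mathcal E$ |
|---|---|---|
| none | $1$ | $\approx\sqrt d$ |
| some shifts | $m\le d$ | $\approx\sqrt{d/m}$ |
| all shifts | $d+1$ | $O(\log^2d)$, and $\Omega(\sqrt{k_2\log d})$ if $N\le d/16$ |
| all shifts and $d^\varepsilon$ zooms, $\varepsilon<1/2$ | $\approx d^{1+\varepsilon}$ | $d^{-\Omega(\varepsilon)}$ |

Averaging need not erase what was learned. Suppose that $\mathcal T$ is a group, that the training set is augmented by it, and that training is full-batch. Then (1) commutes with $f\mapsto f\circ T$, and $f_0\circ T$ has the law of $f_0$. Hence $\bar f^{\mathcal T}=\bar f$. The shifted zooms with $z=q-1$ form such a group. By Proposition 1(b), the maximizer of $f^{\mathcal T}$ then maximizes $\bar f$ itself, up to a polynomially small expected error. In particular, up to that error it activates $\bar f$ as strongly as the best training image does.

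The difficulty in Theorem 3 is uniformity. Generic images have little noise but are numerous. Symmetric images are fewer but noisier. Ordinary chaining balances these effects and loses a term of order one at every scale. We gain on it by splitting each image into two parts. One lies in a small subspace with a short description. The other has almost no approximate symmetries, which lowers the variance of all terms of degree three or more.

## 5 Conclusion

For wide networks in the kernel regime, the three questions have the following answers.

1. **Negative perspective: Training does not clear the initialization out of a visualization.** Spurious activation of order $\sqrt{d/m}$ survives polynomially many examples.
2. **Quantitative perspective: Pipelines can be assessed in advance.** The eigenvalue $\gamma$ certifies a noise level for every dataset and every optimizer.
3. **Positive perspective: Slightly more than one transformation per pixel can suffice.** This requires no change to the network or its initialization scale, and each visualization step still uses a single transformation.

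The main open question is whether the threshold persists in finite networks that learn their features.

---

# Appendix

## A Literature

**Reliability of visualizations.** The closest work is Geirhos et al. (2024), whose theorems range over all functions in a class. Bareeva et al. (2025) and Nanfack et al. (2024) manipulate visualizations by fine-tuning. Those attacks allow a malicious model provider, whereas we study honest training.

Melamed et al. (2023) trace adversarial examples to weights that training leaves at initialization. Winer & Hanin (2025) study random networks as energy landscapes over inputs. Saxe et al. (2011) showed that square-pooling convolutional units prefer gratings, which anticipates Proposition 2(c). Mei et al. (2021) quantify how group averaging improves test error, an average over inputs. We bound a maximum over inputs.

**Uniform bounds.** Cherapanamjeri & Nelson (2022) prove a uniform law for Lipschitz functions of randomized Hadamard transforms. It is the nearest analogue of Theorem 2, for one abelian group and one layer. For shifts, our random tensors have essentially independent entries in the Fourier basis, the setting of Boedihardjo (2024). Bandeira et al. (2022) study Gaussian matrices with group symmetry.

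The general tensor bounds of Bandeira et al. (2024) and Aden-Ali (2025) apply to each degree of our process. For the pipeline of all shifts, however, they already give a power of $d$ in degree four. Theorems 2 and 3 cover arbitrary lists of orthogonal maps and sum over all degrees.

**Borrowed ideas.** Chaining in an operator norm follows Rudelson & Vershynin (2008) and Krahmer et al. (2014). Lemma 3 is a matrix multiplicative weights argument (Tsuda et al., 2005; Aaronson et al., 2018), turned into a covering bound in the manner of Zhang (2002).

## B Proofs and theory details

### B.1 Tools and notation

We use Dudley's entropy bound, Sudakov minoration, Gaussian concentration, and the following three results.

- **Gaussian matrices** (Tropp, 2015, Theorem 4.1.1). A centered Gaussian $d_1\times d_2$ matrix satisfies $\mathbb E\|X\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$.
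- **Dual Sudakov inequality** (Pajor & Tomczak-Jaegermann, 1986). For any norm, the Euclidean unit ball $\mathbb B$ has a $u$-net in $\mathbb B$ of size at most $\exp\big(C(\mathbb E\|g\|)^2/u^2\big)$, where $g$ is standard Gaussian.
- **Maurey–Pisier inequality** (Pisier, 1986). If $\Psi$ is Lipschitz, $\Omega$ is convex, and $\theta,\theta'$ are independent standard Gaussian vectors, then $\mathbb E\Omega(\Psi(\theta)-\mathbb E\Psi(\theta))\le\mathbb E\Omega\big(\tfrac\pi2D\Psi(\theta)\theta'\big)$.

Write $\mathbb E_{ij}$ for the average over all $m^2$ pairs of indices. Products and functions of $m\times m$ matrices are taken entrywise. Define
$$\rho_v(i,j)=\langle T_iv,T_jv\rangle,\qquad\Gamma(i,j)=\operatorname{tr}(T_i^\top T_j),\qquad\|v\|_*^2=\max_{y\in\mathbb S}\frac1m\sum_i\langle T_iv,y\rangle^2 .$$
Taking $A=yv^\top$ in the definition of $\gamma$ gives $\|v\|_*\le\sqrt\gamma\,|v|$. Summing over an orthonormal basis of vectors $y$ gives $|v|\le\sqrt d\,\|v\|_*$. In particular, $\gamma\ge1/d$.

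We have $0\preceq\rho_v\preceq m\|v\|_*^2I$ and $0\preceq\Gamma\preceq m\gamma I$. Thus, for every $K\succeq0$ with diagonal entries at most one,
$$\mathbb E_{ij}[\rho_vK]\le\|v\|_*^2,\qquad\mathbb E_{ij}[\Gamma K]\le\gamma.\tag{2}$$
By the Schur product theorem, entrywise products of such matrices $K$ are again admissible.

Finally, a Gaussian process with kernel $\sum_p\kappa_p\langle x,y\rangle^p$ can be written as $\sum_p\sqrt{\kappa_p}\langle G_p,x^{\otimes p}\rangle$, where the $G_p$ are independent standard Gaussian tensors.

### B.2 Helper lemmas

**Lemma 1.** *Let $H$ be a centered Gaussian process with kernel $\kappa$. Then $\mathcal E\le\frac\pi2\mathbb E\max_{\mathbb S}H^{\mathcal T}$.*

*Proof.* By continuity and monotone convergence, it suffices to treat a maximum over a finite set $S\subset\mathbb S$. Consider the training points together with all $T_ix$ for $x\in S$. Let $R$ be the square root of their $\kappa$-kernel matrix. Since $k_p\le\kappa_p$, on these points we may write $f_0=Rw_0$, where $w_0=A\theta$, $\|A\|\le1$, and $\theta$ is standard Gaussian.

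In these coordinates $f_t=Rw_t$, and (1) is a gradient step in $w_t$ on a convex function. The step size is at most twice the inverse smoothness constant, so the step is nonexpansive (Hardt et al., 2016). The final iterate is therefore $\Psi(\theta)$ for a 1-Lipschitz map $\Psi$.

Apply the Maurey–Pisier inequality to the convex, positively homogeneous function $\Omega(w)=\max_{x\in S}(Rw)^{\mathcal T}(x)$. For a fixed contraction $B$, adding an independent centered Gaussian to $B\theta'$ produces a standard Gaussian. Jensen's inequality gives $\mathbb E\Omega(B\theta')\le\mathbb E\Omega(\theta')$. Take $B=D\Psi(\theta)$, and note that $R\theta'$ has the law of $H$. ∎

**Lemma 2.**

*(a) The ball $\mathbb B$ has a $u$-net for $\|\cdot\|_*$, contained in $\mathbb B$, of size at most $\exp(C(1+\gamma)L/u^2)$.*

*(b) Let $\phi_1,\dots,\phi_m$ be vectors of norm at most one and let $G$ be a standard Gaussian tensor. Then*
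$$\mathbb E\max_{v,w\in\mathbb B}\Big|\Big\langle G,\frac1m\sum_iT_iv\otimes T_iw\otimes\phi_i\Big\rangle\Big|\le C\sqrt{\gamma L}.$$

*Proof.* (a) The number $\|g\|_*$ is the operator norm of $X=m^{-1/2}[T_1g,\dots,T_mg]$. Here $\mathbb EXX^\top=I$ and $\mathbb EX^\top X=\Gamma/m$. Hence $(\mathbb E\|g\|_*)^2\le C(1+\gamma)L$, and the dual Sudakov inequality applies.

(b) The maximum is the operator norm of $X=\frac1m\sum_iT_i^\top G_iT_i$, where $G_i=G(\cdot,\cdot,\phi_i)$. Put $K(i,j)=\langle\phi_i,\phi_j\rangle$. For any matrix $M$ we have $\mathbb EG_iMG_j^\top=K(i,j)\operatorname{tr}(M)I$. So for a unit vector $v$,
$$v^\top(\mathbb EXX^\top)v=\mathbb E_{ij}[\Gamma K\rho_v]\le\gamma$$
by (2). The same holds for $X^\top X$, and the Gaussian matrix bound applies. ∎

A *density matrix* is a positive semidefinite $d\times d$ matrix of trace one. The next lemma says that every image can be imitated by a density matrix from a short list, even when the tests depend on the imitation.

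**Lemma 3.** *Attach to each density matrix $X$ a list $\mathcal Q(X)$ of at most $n$ matrices $0\preceq Q\preceq I$. For every $u\in(0,1]$ there is a set $\mathcal N$ of density matrices with*
$$\log|\mathcal N|\le Cu^{-2}\log d\,\log(2n/u)$$
*such that each $x\in\mathbb S$ has some $X\in\mathcal N$ satisfying*
$$\big|\sqrt{x^\top Qx}-\sqrt{\operatorname{tr}QX}\big|\le u\quad\text{for all }Q\in\mathcal Q(X).$$

*Proof.* Fix $x$ and start from $X=I/d$. Suppose that some $Q\in\mathcal Q(X)$ violates the inequality. Put
$$a=x^\top Qx,\qquad b=\operatorname{tr}QX,\qquad\omega=\frac{|a-b|}{2(a+b)}.$$
Let $\lambda$ have the sign of $a-b$, with $|\lambda|$ the power of two in $(\omega/2,\omega]$. Replace $X$ by $\exp(\log X+\lambda Q)$, normalized to trace one.

The potential $-x^\top(\log X)x$ starts at $\log d$ and is never negative. By the Golden–Thompson inequality and the bound $e^{\lambda Q}\preceq I+(e^\lambda-1)Q$, each update lowers it by at least
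$$\lambda a-(e^\lambda-1)b\ \ge\ \lambda(a-b)-\lambda^2b\ \ge\ \frac{|\lambda||a-b|}2\ \ge\ \frac{(a-b)^2}{8(a+b)}\ \ge\ \frac{(\sqrt a-\sqrt b)^2}{8}\ >\ \frac{u^2}8 .$$
So the procedure stops after at most $8u^{-2}\log d$ updates.

An update is specified by a position in the current list and by $\lambda$. Since $u^2/8<|\lambda|\le1/2$, there are at most $2n\log_2(8/u^2)$ possibilities for it. Let $\mathcal N$ be the set of possible final matrices. ∎

### B.3 Proofs of Proposition 1 and Theorem 1

**Proposition 1.** Part (a) follows from the definition. For (b), let $\bar x$ maximize $\bar f^{\mathcal T}$. Then
$$\mathbb Ef^{\mathcal T}(\hat x)\ge\mathbb Ef^{\mathcal T}(\bar x)-\delta=\max\bar f^{\mathcal T}-\delta,$$
and (a) applies. For (c), use $\max f^{\mathcal T}\ge\max(f^{\mathcal T}-\bar f^{\mathcal T})+\min\bar f^{\mathcal T}$. ∎

**Theorem 1.** Write $f_0=\sum_r\sqrt{k_r}\langle G_r,x^{\otimes r}\rangle$. Let $\Pi_0$ project onto the orthogonal complement of $x_1^{\otimes p},\dots,x_N^{\otimes p}$. Define
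$$\Phi(x)=\frac1m\sum_i(T_ix)^{\otimes p},\qquad Y(x)=\langle\Pi_0G_p,\Phi(x)\rangle .$$
The update $f-f_0$ depends only on the values $f_0(x_n)$, and these do not involve $\Pi_0G_p$. Thus $f^{\mathcal T}-\bar f^{\mathcal T}$ is $\sqrt{k_p}\,Y$ plus an independent centered process. Jensen's inequality and the symmetry of $Y$ give
$$\mathcal E\ge\sqrt{k_p}\,\mathbb E\max Y=\sqrt{k_p}\;\mathbb E\,\frac{\max Y-\min Y}2.\tag{3}$$

On every great circle, $Y$ is a trigonometric polynomial of degree at most $p$. By Bernstein's inequality, its spherical gradient has norm at most $p(\max Y-\min Y)/2$. For $x$ uniform on $\mathbb S$, the Poincaré inequality then yields
$$\frac{\max Y-\min Y}2\ge\frac{\sqrt{d-1}}p\sqrt{\operatorname{Var}_xY}.\tag{4}$$

Let $M=\mathbb E_x\Phi(x)\Phi(x)^\top$. Because $p$ is even, the terms with $i=j$ already give $\operatorname{tr}M\ge1/m$. For independent uniform $x,y$, Jensen's inequality gives
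$$\|M\|^2\le\|M\|_F^2=\mathbb E\langle\Phi(x),\Phi(y)\rangle^2\le\mathbb E\langle x,y\rangle^{2p}\le(p/d)^p .$$
Projecting out the $N$ training tensors and the mean $\mathbb E_x\Phi$ removes at most $N+1$ dimensions. Therefore
$$\mathbb E\operatorname{Var}_xY\ge\operatorname{tr}M-(N+1)\|M\|\ge\frac1{2m}.$$
The variable $\operatorname{Var}_xY$ is a nonnegative combination of squares of independent standard Gaussians. By concavity of the square root, $\mathbb E\sqrt{\operatorname{Var}_xY}\ge\sqrt{2/\pi}\,(\mathbb E\operatorname{Var}_xY)^{1/2}$. Combining this with (3) and (4) proves the theorem. ∎

### B.4 Proof of Theorem 2

By Lemma 1, it suffices to show that
$$\mathbb E\max H^{\mathcal T}\le C\sqrt{\kappa'(1)}\,L^2\sqrt{1+\gamma}.\tag{5}$$
For a power series $\psi$ with nonnegative coefficients, let $D_\psi(x,y)$ be the standard deviation of the increment between $x$ and $y$ of the averaged process with kernel $\psi$. Its square is additive in $\psi$.

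**A partition of the sphere.** Fix $u\in[1/d,1]$. Apply Lemma 3 with the $2m^2$ tests
$$Q=\tfrac12I\pm\tfrac14(T_i^\top T_j+T_j^\top T_i),\qquad\text{for which}\quad x^\top Qx=\tfrac12(1\pm\rho_x(i,j)).$$
Put two images in the same cell if they are assigned the same density matrix and the same net point from Lemma 2(a). There are at most $\exp(C(1+\gamma)L^2/u^2)$ cells.

For $x,y$ in one cell, write $a=\rho_x$, $b=\rho_y$ and $v=3u$. Then
$$\|x-y\|_*\le v,\qquad\big|\sqrt{1\pm a}-\sqrt{1\pm b}\big|\le v\quad\text{entrywise, for both signs.}\tag{6}$$

**Cells have small diameter.** We claim that $D_{t^p}(x,y)^2\le Cpv^2$ for every $p\ge1$. For $p=1$ this follows from (2).

Let $\psi$ be convex on $[-1,1]$, with nonnegative coefficients. Put
$$\mu=\tfrac12(a+b),\qquad e(i,j)=\langle T_ix,T_jy\rangle,\qquad e'(i,j)=\langle T_iy,T_jx\rangle .$$
Then $e+e'=2\mu-\rho_{x-y}$. The tangent line at $\mu$ gives $\psi(e)+\psi(e')\ge2\psi(\mu)-\psi'(\mu)\rho_{x-y}$. Hence
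$$\begin{aligned}D_\psi(x,y)^2&=\mathbb E_{ij}[\psi(a)+\psi(b)-\psi(e)-\psi(e')]\\&\le\mathbb E_{ij}[\psi(a)+\psi(b)-2\psi(\mu)]+\mathbb E_{ij}[\psi'(\mu)\rho_{x-y}].\end{aligned}\tag{7}$$
The matrix $\psi'(\mu)$ is positive semidefinite with diagonal $\psi'(1)$. By (2) and (6), the last term is at most $\psi'(1)v^2$.

For the first term, consider a monomial $t^n$ with $n\ge2$. Fix an entry and put $r=\max(|a|,|b|)$. By (6), $|a-b|\le v(2\sqrt{1-r}+v)$. Using $r^{n-2}(1-r)\le1/(n-1)$, we obtain
$$|a^n+b^n-2\mu^n|\le\tfrac14n^2r^{n-2}(a-b)^2\le4nv^2+\tfrac12n^2v^4 .$$
The left side is also at most $4$. Distinguishing $nv^2\le1$ from $nv^2>1$ shows that it is at most $5nv^2$.

For even $p$, apply (7) to $\psi=t^p$. For odd $p\ge3$, apply it to $\psi=t^{p-1}+t^p+t^{p+1}$, noting that $D_{t^p}\le D_\psi$. This $\psi$ is convex, because
$$\psi''(t)=t^{p-3}\big[(p-1)(p-2)+p(p-1)t+p(p+1)t^2\big]$$
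and the bracket has negative discriminant. The claim follows. Summing over $p$ shows that every cell has $D_\kappa$-diameter at most $C\sqrt{\kappa'(1)}\,u$.

**Chaining.** For $u<1/d$ we use Euclidean nets, together with $D_\kappa(x,y)\le\sqrt{\kappa'(1)}\,|x-y|$. Dudley's bound gives
$$\mathbb E\max H^{\mathcal T}\le C\sqrt{\kappa'(1)}\left(\int_0^{1/d}\sqrt{d\log(3/u)}\,du+\int_{1/d}^1\frac{L\sqrt{1+\gamma}}u\,du\right),$$
which proves (5). ∎

### B.5 Proof of Theorem 3

Put $\eta=\gamma^{1/3}\le1$. For a standard Gaussian tensor $G$ of order $p$, define
$$F(v_1,\dots,v_p)=\Big\langle G,\frac1m\sum_iT_iv_1\otimes\dots\otimes T_iv_p\Big\rangle,\qquad Y_p(x)=F(x,\dots,x).$$
We will show that
$$\mathbb E\max_{\mathbb S}|Y_p|\le Cp^3L^2\sqrt\eta.\tag{8}$$
For $p=1$, the maximum is $|\frac1m\sum_iT_i^\top G|$, whose second moment is $\mathbb E_{ij}\Gamma\le\gamma$. For $p=2$, use Lemma 2(b). From now on, let $p\ge3$.

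For $0<u\le\sqrt\gamma$ and $z=(z_3,\dots,z_p)\in\mathbb B^{p-2}$, set
$$\mathcal K_u=\{v\in\mathbb B:\|v\|_*\le u\},\qquad S_u(z)=\max_{v,w\in\mathcal K_u}|F(v,w,z)| .$$
For $v,w\in\mathcal K_u$, inequality (2) gives
$$\operatorname{Var}F(v,w,z)=\mathbb E_{ij}[\rho_v\rho_w\rho_{z_3}\cdots\rho_{z_p}]\le u^2.\tag{9}$$
Let $\mathcal Z$ be a finite set of tuples for which all these variances are at most $\sigma^2$. Each $S_u(z)$ is then a $\sigma$-Lipschitz function of $G$, and Lemma 2(b) bounds its mean. Gaussian concentration gives
$$\mathbb E\max_{z\in\mathcal Z}S_u(z)\le C\sqrt{\gamma L}+\sigma\sqrt{2\log|\mathcal Z|}.\tag{10}$$

**Step 1: Reduction to terms with two small arguments.** Let $u_j=2^{-j}\sqrt\gamma$ for $0\le j\le J=\lceil\log_2d\rceil$. By Lemma 2(a), each $x\in\mathbb S$ has approximations $a_j\in\mathbb B$ with $\|x-a_j\|_*\le u_j$, drawn from sets of size at most $\exp(CL/u_j^2)$. We may take $a_0=0$.

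We have $|x-a_J|\le\sqrt d\,u_J\le\sqrt{\gamma/d}$. A standard net argument gives
$$\mathbb E\max_{v_1,\dots,v_p\in\mathbb B}\langle G,v_1\otimes\dots\otimes v_p\rangle\le Cp\sqrt d .$$
So replacing $x$ by $a_J$ changes the expected maximum by at most $Cp^2\sqrt\gamma$.

The expression $Y_p(y)+DY_p(y)[a_J-y]$ vanishes at $y=0$ and equals $Y_p(a_J)$ at $y=a_J$. Differentiating it along the segments $y_{j,t}=(1-t)a_j+ta_{j+1}$ gives
$$Y_p(a_J)=\sum_{j<J}\int_0^1D^2Y_p(y_{j,t})\big[a_{j+1}-a_j,\ a_J-y_{j,t}\big]\,dt .$$
Both vectors in brackets lie in $2\mathcal K_{u_j}$. For fixed $j$ and $t$, the point $y_{j,t}$ ranges over a subset of $\mathbb B$ of size at most $\exp(CL/u_j^2)$.

The second derivative is a sum of $p(p-1)$ terms. Since the law of $G$ is invariant under permuting its slots, each has the law of the process $F(v,w,y,\dots,y)$. Thus (8) follows once we prove
$$\mathbb E\max_{y\in\mathcal Y}S_u(y,\dots,y)\le CpL\sqrt\eta\tag{11}$$
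for every $u\le\sqrt\gamma$ and every $\mathcal Y\subset\mathbb B$ with $\log|\mathcal Y|\le CL/u^2$.

**Step 2: Splitting off the symmetric part of an image.** Put $n_0=\eta/u^2$. For a density matrix $X$, let $V_X$ be the span of its eigenvectors with eigenvalue greater than $1/n_0$. Then $\dim V_X\le n_0$. Let $\Pi_X$ project onto $V_X^\perp$.

Apply Lemma 3 with accuracy $\eta$ and the tests
$$Q=\tfrac12I+\tfrac14\Pi_X(T_i^\top T_j+T_j^\top T_i)\Pi_X .$$
Since $\eta\ge d^{-1/3}$, we obtain a set $\mathcal N$ with $\log|\mathcal N|\le CL^2/\eta^2$.

For nonzero $y\in\mathcal Y$, take the matrix $X\in\mathcal N$ assigned to $y/|y|$. Write $y=b+r$, where $r=\Pi_Xy$ and $b\in V_X$. Both parts lie in $\mathbb B$. With $\Sigma=\Pi_XX\Pi_X$, the tests give
$$|\rho_r(i,j)|\le4\eta+|\Gamma_\Sigma(i,j)|,\qquad\text{where}\quad\Gamma_\Sigma(i,j)=\operatorname{tr}(T_i\Sigma T_j^\top).\tag{12}$$
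Because $0\preceq\Sigma\preceq I/n_0$, we have $0\preceq\Gamma_\Sigma\preceq\Gamma/n_0$. The diagonal entries of $\Gamma_\Sigma$ are at most one. By (2),
$$\mathbb E_{ij}[\Gamma_\Sigma^2]\le\frac1{n_0}\mathbb E_{ij}[\Gamma\,\Gamma_\Sigma]\le\frac\gamma{n_0}=\eta^2u^2.\tag{13}$$
We now expand
$$y^{\otimes(p-2)}=b^{\otimes(p-2)}+\sum_{h=0}^{p-3}b^{\otimes h}\otimes r\otimes y^{\otimes(p-3-h)} .$$

**Step 3: Terms containing $r$ have small variance.** For $v,w\in\mathcal K_u$, inequality (2) bounds both $\mathbb E_{ij}\rho_v^2$ and $\mathbb E_{ij}\rho_w^2$ by $u^2$. All entries of the matrices in (9) lie in $[-1,1]$. By (12), (13) and Cauchy–Schwarz, a term containing $r$ has variance at most
$$4\eta\,\mathbb E_{ij}|\rho_v\rho_w|+\mathbb E_{ij}|\rho_v\Gamma_\Sigma|\le5\eta u^2 .$$
For fixed $h$, there is one tuple for each $y\in\mathcal Y$. So (10) bounds each of these $p-2$ terms by $C\sqrt{\eta L}$.

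**Step 4: The remaining term has few possibilities.** For each $X\in\mathcal N$, take a Euclidean $\frac1{2p}$-net of $V_X\cap\mathbb B$ with at most $(5p)^{n_0}$ points. The function $S_u$ is a seminorm in each argument. Its maximum over $(V_X\cap\mathbb B)^{p-2}$ is therefore at most twice its maximum over tuples of net points. By (9) and (10), this term contributes at most
$$C\sqrt{\gamma L}+Cu\sqrt{L^2/\eta^2+pn_0\log(5p)}\le C(L+p)\sqrt\eta ,$$
where we used $u\le\eta^{3/2}$ and $u^2n_0=\eta$. This proves (11), and hence (8).

**Step 5: Summing over degrees.** Split $H$ at degree $p_0=\gamma^{-1/(18+3s)}\ge1$. The constant term does not affect the expected maximum. By (8) and Cauchy–Schwarz, the degrees $1\le p\le p_0$ contribute at most
$$CL^2\gamma^{1/6}\sum_{p\le p_0}\sqrt{\kappa_p}\,p^3\le C\Lambda L^2\gamma^{1/6}p_0^3 .$$
By (5), the higher degrees contribute at most
$$CL^2\Big(\sum_{p>p_0}p\kappa_p\Big)^{1/2}\le C\Lambda L^2p_0^{-s/2}.$$
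Both bounds equal $C\Lambda L^2\gamma^{s/(36+6s)}$. Lemma 1 completes the proof. ∎

### B.6 Proofs of Proposition 2 and Corollary 1

**Proposition 2(a).** On zero-mean images, $\Gamma(i,j)$ is the number of pixels on which the two permutations agree, minus one. So $\Gamma$ is dominated, in the semidefinite order, by the matrix of agreement counts. That matrix is nonnegative with row sums at most $d+1+(m-1)a$.

**Proposition 2(b).** Index the Fourier basis by frequencies $\xi\ne0$. The transformation with parameters $(a,b)$ maps $e_\xi$ to $e^{2\pi i\xi\cdot b/q}e_{a\xi}$. Write $A$ in this basis. Averaging over $b$ and then over $a$ gives
$$\frac1m\sum_{a,b}\langle T_{a,b},A\rangle_F^2=\frac1z\sum_{a=1}^z\sum_{\xi\ne0}|A_{a\xi,\xi}|^2\le\frac{\|A\|_F^2}z ,$$
because the pairs $(a\xi,\xi)$ are distinct.

**Proposition 2(c).** Use the first inequality in (3) with $p=2$. It does not need the sample size condition of Theorem 1. For a normalized grating $x_\xi$, the tensor $\Phi(x_\xi)$ is half the projector onto the plane of frequencies $\pm\xi$. The $d/2$ tensors $\sqrt2\,\Phi(x_\xi)$ are therefore orthonormal.

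Their squared projections onto the span of the training tensors sum to at most $N$. So at least $d/2-4N\ge d/4$ of them have a projection of norm at most $1/2$. After applying $\Pi_0$, these have pairwise distances at least $\sqrt2-1$. Sudakov minoration gives the claim. ∎

**Corollary 1.** Choose an even $p>4a$ with $k_p>0$. The condition of Theorem 1 then holds for all large $d$. The upper bounds are Theorems 2 and 3 with $L=O(\log d)$. ∎

## C Limitations

1. We treat output units of infinitely wide, fully connected networks in the kernel regime. Feature learning and convolutional weight sharing are not covered. The upper bounds also do not cover ReLU networks with all layers trained, whose tangent kernel violates the Assumption.
2. Transformations must be orthogonal. This excludes cropping and interpolation, and our zooms wrap around the image border.
3. The guarantee is relative to the seed-averaged objective. It does not say that the maximizer looks natural, that it passes the path sanity check of Geirhos et al. (2024), or that it predicts the unit on other inputs. Their worst-case theorems and adversarial constructions remain valid.
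4. The lower bound depends on $m$ and the upper bounds on $\gamma$, so they need not match for redundant pipelines. For $m>d$ we prove polynomial decay but do not determine its exponent. The exponent in Theorem 3 is small, and that theorem should be read asymptotically.
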